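# Causal Mediation Analysis without Sequential Ignorability: Slow Confounders and Sparse, Irregular Longitudinal Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Longitudinal mediation analyses usually assume that nothing unmeasured drives both the mediator and the outcome. We show that irregular visit times allow this assumption to be exchanged for a separation of time scales. We assume an ignorable treatment, noninformative visits, Normal measurement errors, a concurrent mediator effect, and no selection on the treatment–mediator interaction. Each unit has its own time-varying dose–response curve, which may be arbitrarily dependent on its mediator process but changes more smoothly in time. If these curves are analytic and the number of visits has unbounded support, their distribution and the natural direct and indirect effects are identified. For nondifferentiable mediators, under regularity and support conditions, $d+1$ visits suffice when the curves have degree $d$ or when their $d$th derivative is unconfounded. Both results fail on every fixed finite grid. We then find the minimax rate for the time-averaged effects under randomized treatment, with a fixed number $K\ge d+1$ of uniform visits. If the curves have degree $d$ and temporal smoothness $\beta$, and the mediator is a $\beta$-smooth process plus a Gaussian process with stationary increments and roughness index $\alpha$, where $1/2\le\alpha<\beta\le1$, the rate is

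$$n^{-1/\{2+(4+1/\alpha)(\kappa^d-1)\}},\qquad \kappa=\beta/(\beta-\alpha).$$

## 1. Introduction

A mediation analysis splits the effect of a treatment $Z$ on an outcome $Y$ into a part that passes through a mediator $M$ and a part that does not (Robins and Greenland, 1992; Pearl, 2001). Randomizing $Z$ does not identify this split. The standard additional requirement is sequential ignorability, which excludes unmeasured common causes of $M$ and $Y$ (Imai, Keele and Yamamoto, 2010).

Zeng et al. (2021) brought this framework to mediators and outcomes recorded with error at sparse and irregular times. They treat the records as samples from latent processes and fit a concurrent model by functional principal component analysis. They single out sequential ignorability as a key limitation. Assumptions of the same kind underlie later continuous-time methods (Le Bourdonnec, Valeri and Proust-Lima, 2024). Proximal methods relax them, but need measured proxies of the hidden variables (Dukes, Shpitser and Tchetgen Tchetgen, 2023; Wu, Bai and Cui, 2026).

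Two other lines of research are closest to ours. In time series and spatial statistics, a regression slope is recovered from the fine-scale variation of an exposure when the confounder is smoother (Dominici, McDermott and Hastie, 2004; Paciorek, 2010; Guan et al., 2023; Gilbert, Ogburn and Datta, 2025; Datta and Stein, 2025). That work mainly concerns a common slope and one densely observed realization. In panel data, unit-specific coefficients may be correlated with the regressors (Chamberlain, 1992; Graham and Powell, 2012), but their changes over time must satisfy exogeneity or stationarity restrictions. Neither setting covers effects that are nonlinear, unit-specific and confounded in a time-varying way, with only a few noisy visits per unit.

In this paper we give an identification and minimax theory for that setting. Suppose that the mediator acts concurrently and is rougher than everything else that affects the outcome. Then, under the conditions of Section 3, an analytic dose–response curve is determined by the unit's own trajectories (Theorem 1). With a bounded number of visits we obtain a hierarchy of mediation formulas, in which each extra visit allows one more derivative of the curve to be confounded (Theorem 2). Our main result gives the minimax rate, up to constants, for polynomial curves of every degree when the rough part of the mediator is Gaussian and $1/2\le\alpha<\beta\le1$ (Section 4). To our knowledge, both the hierarchy and these rates are new.

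Several ingredients come from elsewhere. That a rough input determines the derivative of an output is known in rough path theory (Hairer and Pillai, 2013; Friz and Shekhar, 2013). Ratios of local covariations, and their use at two scales, are standard for high-frequency data (Barndorff-Nielsen and Shephard, 2004; Wang and Mykland, 2014). Pooling products of visits across units follows Yao, Müller and Wang (2005). Our lower bound uses the classical Gončarov polynomials (see Kung and Yan, 2003).

## 2. Motivating Example: Social Bonds and Stress

Zeng et al. (2021) ask whether early adversity raises stress hormone levels in baboons by weakening their social bonds. They note that poor health may affect both variables, and that stress may itself weaken bonds. A model with these features is

$$Y^t=g(t,Z,M^t,U^t),\qquad dM^t=b(t,Z,M^t,Y^t,U^t)\,dt+\sigma\,dB^t. \tag{2.1}$$

Here $U^t$ is an unmeasured state of any dimension with Lipschitz paths, $g$ is smooth, $b$ is bounded, and $B$ is a Brownian motion representing short-term social fluctuations.

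The state $U$ can change both the hormone level and the animal's sensitivity to its bonds, and the outcome feeds back into the mediator. Sequential ignorability therefore cannot be expected. However, over a short period $h$ the mediator moves by about $h^{1/2}$, while $U$ moves by at most a multiple of $h$. A close pair of visits thus carries information on the animal's own slope $\partial_m g$. Irregular sampling produces arbitrarily close visits somewhere in a large cohort.

## 3. Causal Mediation Framework

### 3.1 Setup and Causal Estimands

We observe $n$ independent and identically distributed units and omit the unit index. A unit has baseline covariates $X$, a treatment $Z\in\{0,1\}$, and continuous potential mediator paths $M^t(z)$, $t\in[0,1]$. As in the model fitted by Zeng et al., the mediator acts concurrently:

$$Y^t(z,\mathbf m)=F_z\{t,\mathbf m(t)\}.$$

The continuous random function $F_z$ is the unit's dose–response curve. It absorbs all other causes of the outcome, measured or not. The realized processes are $M^t=M^t(Z)$ and $Y^t=F_Z(t,M^t)$. In this section we assume $|F_z(t,m)|\le\Lambda(1+|m|)^b$ for a constant $b$, where $\Lambda$ and $\sup_t|M^t(z)|$ have finite moments of all orders.

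A unit has $K$ visits. Given $K$, the times $t_1,\dots,t_K$ are independent draws from a positive density. The visits are independent of all the variables above. We record

$$M_j=M^{t_j}+\varepsilon_j,\qquad Y_j=Y^{t_j}+\nu_j.$$

The errors are centered Normal with unknown variances $\sigma_m^2,\sigma_y^2$, and are independent of each other and of everything else.

The total effect, average natural direct effect and average causal mediation effect are

$$\begin{aligned}
\tau^t_{\rm TE}&=E[F_1\{t,M^t(1)\}-F_0\{t,M^t(0)\}],\\
\tau^t_{\rm ANDE}&=E[F_1\{t,M^t(0)\}-F_0\{t,M^t(0)\}],\\
\tau^t_{\rm ACME}&=\tau^t_{\rm TE}-\tau^t_{\rm ANDE}.
\end{aligned}$$

Dropping the superscript denotes the integral over $t\in[0,1]$.

### 3.2 Identification assumptions

The first assumption concerns only the treatment.

**Assumption 1 (Ignorability).** $\{F_0,F_1,M(0),M(1)\}$ is independent of $Z$ given $X$, and $0<P(Z=1\mid X)<1$.

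Natural effects combine two treatment worlds, so some link between them is needed.

**Assumption 2 (No selection on the interaction).** Let $\Delta=F_1-F_0$. For all $t$ and $m$,

$$E\{\Delta(t,m)-\Delta(t,0)\mid M^t(0),X\}=E\{\Delta(t,m)-\Delta(t,0)\mid X\}.$$

This is a variant of the condition of Petersen, Sinisi and van der Laan (2006). It holds whenever treatment and mediator do not interact within a unit, as in the model of Zeng et al. It places no restriction on the joint law of $F_z$ and $M(z)$ for either $z$.

Let $\mu_z(t,m,X)=E\{F_z(t,m)\mid X\}$. Adding and subtracting $\Delta(t,0)$ gives

$$\tau^t_{\rm ANDE}=E\int\{\mu_1(t,m,X)-\mu_0(t,m,X)\}\,P(M^t\in dm\mid Z=0,X). \tag{3.1}$$

Assumption 1 identifies $\tau^t_{\rm TE}$, so it remains to identify $\mu_z$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $K$ has unbounded support. Fix $q\in\{1,2,\dots,\infty\}$ and suppose that almost surely, for $z=0,1$:*

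1. *$F_z$ is real analytic in $m$, and every $\partial_m^kF_z$, $k\ge0$, is $C^q$ in $(t,m)$;*
2. *the path $M(z)$ is $C^q$ on no open interval.*

*Then the joint law of $\{F_z,M(z)\}$ given $X$ is identified for each $z$. So are $\tau^t_{\rm ANDE}$ and $\tau^t_{\rm ACME}$ for every $t$.*

A Poisson number of visits with any positive mean suffices. The mediator may be differentiable many times, provided that the curves are smoother still. The next result shows that neither the roughness of the mediator nor the irregularity of the visits can simply be dropped.

**Proposition 1.** *Suppose $E\{M^t(1)-M^t(0)\}\ne0$. In Theorem 1, either replace condition 2 by "$M(z)$ is $C^q$ on $[0,1]$", or confine all visits to a fixed finite grid. In both cases every real value of $\tau^t_{\rm ACME}$ is compatible with the observed law.*

For a bounded number of visits we use a quantitative version of the two conditions.

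**Assumption 3 (Separation of time scales).** For some $d\ge1$ and $\beta\in(0,1]$, and all $k\le d+1$, the derivative $\partial_m^kF_z$ is continuous and

$$|\partial_m^kF_z(t,m)|+\frac{|\partial_m^kF_z(s,m)-\partial_m^kF_z(t,m)|}{|s-t|^\beta}\le\Lambda(1+|m|)^b .$$

Moreover, for each $t$, $|M^s(z)-M^t(z)|/|s-t|^\beta\to\infty$ in probability as $s\to t$.

Define $a_k(u)=E\{\partial_m^kF_z(t,M^t)\mid M^t=u,Z=z,X\}$, suppressing $(t,z,X)$.

**Theorem 2.** *Suppose Assumptions 1–3 hold and $P(K\ge d+1)>0$. Then $a_0,\dots,a_d$ are identified. The effects are identified through (3.1) in either of the following cases.*

*(a) Each $F_z(t,\cdot)$ is a polynomial of degree at most $d$. Then*

$$\mu_z(t,m,X)=E\Big\{\sum_{k=0}^d a_k(M^t)\frac{(m-M^t)^k}{k!}\ \Big|\ Z=z,X\Big\}.$$

*(b) $M^t$ has support $\mathbb R$ given $(Z,X)$, and $E\{\partial_m^dF_z(t,m)\mid M^t(z),X\}=E\{\partial_m^dF_z(t,m)\mid X\}$ for all $m$. Then, using the continuous version of $a_d$,*

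$$\mu_z(t,m,X)=E\Big\{\sum_{k=0}^{d-1}a_k(M^t)\frac{(m-M^t)^k}{k!}+\int_{M^t}^m a_d(u)\frac{(m-u)^{d-1}}{(d-1)!}\,du\ \Big|\ Z=z,X\Big\}.$$

The usual mediation formula, with $\mu_z=a_0$, is the $d=0$ analogue of (b). Two visits allow arbitrary confounding of outcome levels. Three visits also allow arbitrary confounding of individual slopes, and so on. Proofs are in the Appendix.

## 4. Estimating the Effects via Nested Local Covariation

In this section $Z$ is randomized with probability $1/2$ and there are no covariates. The number $K$ is fixed, the visit times are uniform, and $\sigma_m,\sigma_y\le L$. Constants may depend on $(d,\alpha,\beta,K,L)$, and $L$ is taken sufficiently large.

### 4.1 The minimax rate

Fix $d\ge1$ and $1/2\le\alpha<\beta\le1$. Call a process $g$ *slow* if, for all $p\ge1$ and all $s,t$,

$$\|g(t)\|_p\le Lp^d,\qquad\|g(s)-g(t)\|_p\le Lp^d|s-t|^\beta,$$

where $\|\cdot\|_p$ is the $L^p$ norm of a random variable. Let $\mathcal P_d$ consist of the laws that satisfy Assumption 2 and, for each $z$, the following conditions.

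- $F_z(t,m)=\sum_{j=0}^dG_{zj}(t)m^j$, with slow coefficients $G_{zj}$.
- $M(z)=A_z+W_z$, where $A_z$ is slow and $W_z$ is a centered Gaussian process with stationary increments and $W_z(0)=0$.
- The unknown variogram $V(u)=E\,W_z(u)^2$ satisfies, for $0<u\le1$,

$$V(u)\ge u^{2\alpha}/L,\qquad |V'(u)|\le Lu^{2\alpha-1},\qquad |V''(u)|\le Lu^{2\alpha-2}. \tag{4.1}$$

The dependence among $A_z$, $W_z$ and $G_{z0},\dots,G_{zd}$ is unrestricted. The rough part may be Brownian motion, or a fractional Brownian or Matérn process of index $\alpha$. The mediator in (2.1) has $\alpha=1/2$ and $\beta=1$.

**Theorem 3.** *Let $K\ge d+1$ and $\kappa=\beta/(\beta-\alpha)$. For both $\tau=\tau_{\rm ACME}$ and $\tau=\tau_{\rm ANDE}$,*

$$\inf_{\hat\tau}\sup_{\mathcal P_d}E|\hat\tau-\tau|\ \asymp\ r_n=n^{-1/\{2+(4+1/\alpha)(\kappa^d-1)\}}.$$

For a Brownian mediator and Lipschitz confounding the rate is $n^{-1/(6\cdot2^d-4)}$. This equals $n^{-1/8}$, $n^{-1/20}$ and $n^{-1/44}$ for linear, quadratic and cubic curves. Every degree admits a polynomial rate, but the exponent decays geometrically.

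### 4.2 The estimator

We work within one arm and drop $z$. Put $r=r_n$, and define

$$h_1=r^{1/(\beta-\alpha)},\qquad h_{j+1}=h_j^\kappa,\qquad H=h_1\cdots h_d.$$

Then $\kappa\ge2$, $H^\alpha=r^{\kappa^d-1}$, and

$$h_{j+1}^{\beta-\alpha}=h_j^\beta,\qquad h_j^{\beta-\alpha}\prod_{i<j}h_i^{-\alpha}=r,\qquad nr^2H^{4\alpha+1}=1. \tag{4.2}$$

Define the averaged increment

$$D_jg(t)=\frac1{\eta h_j}\int_0^{\eta h_j}\{g(t+h_j+u)-g(t+u)\}\,du=\int\psi_j(u-t)g(u)\,du.$$

By (4.1), $D_jW(t)$ differs from $W(t+h_j)-W(t)$ by at most a multiple of $(\eta h_j)^\alpha$ in $L^2$. We fix $\eta\in(0,1)$ so small that $v_j=E\{D_jW(t)\}^2\asymp h_j^{2\alpha}$, and set

$$T_jg=(D_jg)(D_jM)/v_j.$$

After averaging over time, $T_j$ acts like differentiation with respect to the mediator. Thus $T_1\cdots T_kY$ approximates $\partial_m^kF$ along the path. Each outer operator magnifies the error of the inner ones, which is why the scales must shrink so quickly.

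For a bounded weight $\phi$ supported in $[0,1-4h_1]$,

$$v_1\cdots v_k\int\phi\,T_1\cdots T_kg=\int J_k(u_0,\dots,u_k)\,g(u_0)M^{u_1}\cdots M^{u_k}\,du. \tag{4.3}$$

Here $J_0=\phi$ and, with $s_{k+1}=u_0$,

$$J_k(u)=\int\phi(s_1)\prod_{j=1}^k\psi_j(s_{j+1}-s_j)\psi_j(u_j-s_j)\,ds_1\cdots ds_k.$$

The right side of (4.3) can be estimated from $k+1$ visits without reconstructing any trajectory. Our estimator is a linear combination, specified in Appendix A.3, of the sample means of

$$\Psi_{k,a}=J_k(t_1,\dots,t_{k+1})\,Y_1M_1^aM_2\cdots M_{k+1},\qquad 0\le a,k\le d. \tag{4.4}$$

### 4.3 A constant mediator effect

Zeng et al. fit an outcome model of the form $F_z(t,m)=\gamma m+U_z(t)$ with constant $\gamma$. In this case we need neither Gaussianity nor stationarity, and any $0<\alpha<\beta$ is allowed.

Fix an orthonormal basis $(e_l)_{l\ge1}$ of $L^2[0,1]$. Let $\mathcal Q$ consist of the laws of this form for which $|\gamma|$, $\|U_z(t)\|_4$ and $\|M^t(z)\|_4$ are at most $L$ and, for every integer $J\ge1$,

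$$\sum_{l>J}E\langle U_z,e_l\rangle^2\le LJ^{-2\beta},\qquad\sum_{J<l\le2J}E\langle M(z),e_l\rangle^2\ge J^{-2\alpha}/L.$$

The dependence between $U_z$ and $M(z)$ is again unrestricted.

**Theorem 4.** *For $K\ge2$, the minimax mean absolute error of $\tau_{\rm ACME}$ over $\mathcal Q$ is $O(n^{-(\beta-\alpha)/(2\alpha+2\beta+1)})$. This order is exact for the Fourier basis.*

The exponent tends to $1/2$ as $\beta\to\infty$. Where both theorems apply, it equals the exponent of Theorem 3 with $d=1$, although that theorem allows unit-specific, time-varying and confounded slopes.

## 5. Discussion

Under a separation of time scales, irregular visits identify concurrent mediation effects that no fixed grid can identify. The information lies in the fine-scale variation of the mediator, which truncation to a few principal components discards. This suggests adding short bursts of closely spaced visits to a study design.

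The approach has limits. Our assumptions and sequential ignorability are not nested. The roughness of the mediator is a property of the identified law, but the slowness of the confounders needs substantive justification. In particular, an abrupt shock to both variables is excluded. Lagged mediator effects and informative visits are also excluded. The lower bound shows that nonlinear heterogeneous effects need very large samples when $K$ is fixed.

Several questions remain open. Our estimators use $\alpha$, $\beta$ and $L$, and we have not studied adaptation or finite-sample performance. We do not know the rate for heterogeneous curves outside $1/2\le\alpha<\beta\le1$ or for growing $K$. We also do not claim that $d+1$ visits are necessary.

## References

Barndorff-Nielsen, O. E. and Shephard, N. (2004). Econometric analysis of realized covariation. *Econometrica* 72.

Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. *Econometrica* 60.

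Datta, A. and Stein, M. L. (2025). Consistent infill estimability of the regression slope between Gaussian random fields under spatial confounding. Preprint.

Dominici, F., McDermott, A. and Hastie, T. J. (2004). Improved semiparametric time series models of air pollution and mortality. *J. Amer. Statist. Assoc.* 99.

Dukes, O., Shpitser, I. and Tchetgen Tchetgen, E. J. (2023). Proximal mediation analysis. *Biometrika* 110.

Friz, P. and Shekhar, A. (2013). Doob–Meyer for rough paths. *Bull. Inst. Math. Acad. Sin.* 8.

Gilbert, B., Ogburn, E. L. and Datta, A. (2025). Consistency of common spatial estimators under spatial confounding. *Biometrika* 112.

Graham, B. S. and Powell, J. L. (2012). Identification and estimation of average partial effects in "irregular" correlated random coefficient panel data models. *Econometrica* 80.

Guan, Y., Page, G. L., Reich, B. J., Ventrucci, M. and Yang, S. (2023). Spectral adjustment for spatial confounding. *Biometrika* 110.

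Hairer, M. and Pillai, N. S. (2013). Regularity of laws and ergodicity of hypoelliptic SDEs driven by rough paths. *Ann. Probab.* 41.

Imai, K., Keele, L. and Yamamoto, T. (2010). Identification, inference and sensitivity analysis for causal mediation effects. *Statist. Sci.* 25.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge Univ. Press.

Kechris, A. S. (1995). *Classical Descriptive Set Theory*. Springer.

Kung, J. P. S. and Yan, C. (2003). Gončarov polynomials and parking functions. *J. Combin. Theory Ser. A* 102.

Le Bourdonnec, K., Valeri, L. and Proust-Lima, C. (2024). Continuous-time mediation analysis for repeatedly measured mediators and outcomes. arXiv:2403.11017.

Paciorek, C. J. (2010). The importance of scale for spatial-confounding bias and precision of spatial regression estimators. *Statist. Sci.* 25.

Pearl, J. (2001). Direct and indirect effects. *Proc. 17th Conf. Uncertainty in Artificial Intelligence*.

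Petersen, M. L., Sinisi, S. E. and van der Laan, M. J. (2006). Estimation of direct causal effects. *Epidemiology* 17.

Robins, J. M. and Greenland, S. (1992). Identifiability and exchangeability for direct and indirect effects. *Epidemiology* 3.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wang, C. D. and Mykland, P. A. (2014). The estimation of leverage effect with high-frequency data. *J. Amer. Statist. Assoc.* 109.

Wu, S., Bai, Y. and Cui, Y. (2026). Proximal mediation analysis with hidden recanting witnesses. arXiv:2606.17600.

Yao, F., Müller, H.-G. and Wang, J.-L. (2005). Functional data analysis for sparse longitudinal data. *J. Amer. Statist. Assoc.* 100.

Zeng, S., Rosenbaum, S., Alberts, S. C., Archie, E. A. and Li, F. (2021). Causal mediation analysis for sparse and irregular longitudinal data. *Ann. Appl. Stat.* 15. arXiv:2007.01796.

## Appendix

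### A.1 Proofs of Theorem 1 and Proposition 1

Condition on $Z=z$. Given the visit times, $Ee^{\mathrm i(M_1-M_2)}\to e^{-\sigma_m^2}$ as $t_2\to t_1$. This identifies $\sigma_m$, and $\sigma_y$ is identified in the same way.

Dividing characteristic functions by those of the errors gives the law of $X$ and $(M^{t_j},Y^{t_j})_{j\le k}$ whenever $P(K\ge k)>0$. This holds for almost all times, and by continuity for all times. Since $K$ is unbounded, the joint law of $X$ and the two paths is identified.

Next suppose that $F$ and $\tilde F$ satisfy condition 1 and agree along a path $M$ satisfying condition 2. Put $R_k=\partial_m^k(F-\tilde F)$. We show by induction that $R_k(t,M^t)=0$ for all $t$.

This holds for $k=0$. Suppose it holds for $k$, but $R_{k+1}(t_0,M^{t_0})\ne0$ at some $t_0$, which by continuity we may take to be interior. By the implicit function theorem, the zeros of $R_k$ near $(t_0,M^{t_0})$ form the graph of a $C^q$ function of $t$. The continuous path $M$ equals this function near $t_0$, contradicting condition 2. Hence all the derivatives vanish along the path, and analyticity gives $F=\tilde F$.

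Now take two laws in the model with the same observed law. Each is carried by a Borel set of triples $(X,F,M)$ satisfying conditions 1 and 2. The continuous map $(X,F,M)\mapsto(X,M,Y)$ is injective on the union of these sets. An injective Borel map between standard Borel spaces has a Borel image and a Borel inverse (Kechris, 1995, Section 15.A). The two laws of $(X,F_z,M(z))$ given $Z=z$ therefore coincide. Assumption 1 and (3.1) finish the proof of Theorem 1. ∎

For Proposition 1, let $\tilde M(z)=M(z)$ in the first case. In the second case, let $\tilde M(z)$ be the polynomial interpolating $M(z)$ on the grid. For $c\in\mathbb R$, replace $F_z(t,m)$ by

$$F_z(t,m)+c\{m-\tilde M^t(z)\}.$$

This preserves the observed data and all the hypotheses. It adds $cE\{M^t(1)-M^t(0)\}$ to $\tau^t_{\rm ACME}$. ∎

### A.2 Proof of Theorem 2

Condition on $Z=z$ and write $F^{(k)}(t)=\partial_m^kF_z(t,M^t)$. We claim that $E\{F^{(k)}(t)\Phi\}$ is identified whenever $S$ is a set of at most $d+1-k$ times, $t\in S$, and $\Phi$ is a bounded function of $X$ and $(M^s)_{s\in S}$.

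For $k=0$, first identify $\sigma_m$ as in A.1. Given the times, and for bounded $g$,

$$E\{Y_1g(X)e^{\mathrm i\sum_j\omega_jM_j}\}=e^{-\sigma_m^2|\omega|^2/2}\,E\{Y^{t_1}g(X)e^{\mathrm i\sum_j\omega_jM^{t_j}}\},$$

where $j\le d+1$. The claim follows from continuity in the times and the uniqueness of Fourier transforms of finite signed measures.

For the step from $k$ to $k+1$, let $\delta=M^s-M^t$. Put $\chi_s=1/\delta$ if $|\delta|\ge|s-t|^\beta$, and $\chi_s=0$ otherwise. Assumption 3 and path continuity give

$$\{F^{(k)}(s)-F^{(k)}(t)\}\chi_s\to F^{(k+1)}(t)\quad\text{in probability as }s\to t.$$

The left side is bounded by the integrable variable $2\Lambda(1+\sup|M|)^b$. Therefore

$$E\{F^{(k+1)}(t)\Phi\}=\lim_{s\to t}\big[E\{F^{(k)}(s)\chi_s\Phi\}-E\{F^{(k)}(t)\chi_s\Phi\}\big].$$

For fixed $s$, the function $\chi_s\Phi$ is bounded and involves only the times $S\cup\{s\}$. Both terms are identified by the induction hypothesis, which proves the claim. Taking $S=\{t\}$ identifies $a_0,\dots,a_d$.

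Part (a) follows by expanding $F_z(t,\cdot)$ around $M^t$ and using Assumption 1. In (b), the hypothesis gives

$$E\{\partial_m^dF_z(t,u)\mid M^t,Z=z,X\}=\partial_m^d\mu_z(t,u,X).$$

By continuity and domination, this holds simultaneously for all $u$. Setting $u=M^t$ shows that $\partial_m^d\mu_z$ is a continuous version of $a_d$, and full support makes that version unique. The formula is then the conditional expectation of Taylor's formula with integral remainder. ∎

### A.3 Proof of the upper bound in Theorem 3

For random quantities, $R=O(a)$ now means $\|R\|_p\le C_pa$ for every $p$, uniformly over time arguments and over $\mathcal P_d$. Such bounds multiply, by Hölder's inequality. We take $n$ large, so that all time arguments below lie in $[0,1]$.

We use two facts about centered Gaussian variables (Janson, 1997). The expectation of a product is the sum, over pairings, of the products of covariances. A polynomial $R$ of degree at most $k$ satisfies the hypercontractive bound $\|R\|_p\le(p-1)^{k/2}\|R\|_2$ for $p\ge2$.

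Let $f(t,m)$ be a polynomial of degree at most $2d$ whose coefficients are $O(1)$ and have increments $O(|s-t|^\beta)$. Write $f^{(k)}(t)=\partial_m^kf(t,M^t)$, and abbreviate $f^{(0)}$ to $f$. Since $M=A+W$, each $f^{(k)}(t)$ is a polynomial in $W(t)$ with coefficients of the same kind. Because $2\alpha\ge\beta$, Taylor's formula gives

$$D_jf=f^{(1)}D_jW+O(h_j^\beta)=O(h_j^\alpha).$$

Put $N_j=D_jW/\sqrt{v_j}$, $\xi_j=N_j^2-1$ and $S_jg=(D_jg)(D_jW)/v_j$. Then

$$S_jf=f^{(1)}+f^{(1)}\xi_j+O(h_j^{\beta-\alpha}). \tag{A.1}$$

Both $S_j$ and $T_j$ map an $O(a)$ process to an $O(ah_j^{-\alpha})$ process.

**Lemma 1.** *Let $1\le j\le k\le d$ and $h_j\le\ell\le1$. If $\phi$ is deterministic with $\int|\phi|\lesssim1$ and $\sup|\phi|\lesssim1/\ell$, then*

$$\int\phi\,\{S_j\cdots S_kf-f^{(k-j+1)}\}=O\{(h_j/\ell)^{\beta-\alpha}\}.$$

*Proof.* The expression in braces on the left equals

$$\sum_{i=j}^kS_j\cdots S_{i-1}\{S_if^{(k-i)}-f^{(k-i+1)}\}.$$

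By (4.2), the remainder in (A.1) contributes $O(h_i^{\beta-\alpha}\prod_{j\le l<i}h_l^{-\alpha})=O(h_j^{\beta-\alpha})$. It remains to bound terms of the form

$$I(g)=\int\phi\,S_j\cdots S_{i-1}(gW^a\xi_i),$$

where $g$ is a coefficient and $a\le2d$.

*Deterministic bounded $g$.* Writing out the kernels gives

$$I(g)=\prod_{l=j}^{i-1}v_l^{-1/2}\int Q(s)\,\xi_i(s_i)\,\pi(ds),\qquad Q(s)=W(s_i)^a\prod_{l=j}^{i-1}N_l(s_l).$$

Here $\pi$ is a deterministic signed measure of bounded total variation. The $s_i$-marginal of $|\pi|$ has density $\lesssim1/\ell$, because it is dominated by $|\phi|$ convolved with measures of bounded mass.

Extend $V$ evenly. The increments of $W$ over $[u,u+h]$ and $[t,t+h']$ have covariance

$$\tfrac12\int_u^{u+h}\{V'(y-t)-V'(y-t-h')\}\,dy.$$

Its absolute value is $\lesssim h(h')^{2\alpha-1}$. To see this, use the bound on $V'$ when $|y-t|\le2h'$ and the bound on $V''$ otherwise. With $h_0=1$, it follows that the covariance of $N_i(u)$ with any factor of any $Q(s)$ is at most a multiple of

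$$\lambda=(h_i/h_{i-1})^{1-\alpha}.$$

The bound on $V''$ also gives $|EN_i(u)N_i(u')|\lesssim\rho(u-u')$, where $\rho(x)=\min\{1,(h_i/|x|)^{2-2\alpha}\}$.

In the pairing expansion of $E\{Q(s)\xi_i(s_i)Q(s')\xi_i(s_i')\}$, centering removes the pairs inside either $\xi_i$. The four factors $N_i$ must therefore pair across the two $\xi_i$'s or with factors of the $Q$'s. The expectation is thus bounded by a multiple of $\rho^2+\rho\lambda^2+\lambda^4\lesssim\rho^2+\lambda^4$. Moreover,

$$\iint\rho(s_i-s_i')^2\,d|\pi|\,d|\pi|\lesssim\ell^{-1}\int_0^\ell\rho^2\lesssim(h_i/\ell)^{2-2\alpha}.$$

For $\alpha>1/2$ the last step uses $\rho^2\le(h_i/x)^{2-2\alpha}$, and for $\alpha=1/2$ it is a direct integration.

Since $h_i/h_{i-1}\le h_i^{1/2}$, we have $\lambda^2\le h_i^{1-\alpha}$. Using $\beta\le1$ and (4.2),

$$\|I(g)\|_2\lesssim(h_i/\ell)^{\beta-\alpha}\prod_{j\le l<i}h_l^{-\alpha}=(h_j/\ell)^{\beta-\alpha}.$$

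Hypercontractivity extends this bound to all moments.

*Random $g$.* Expand $g=\sum_{l\ge1}g_le_l$ in the uniformly bounded cosine basis, and fix $b\in(1/2,\beta)$. Parseval's identity for the even periodic extension, followed by Minkowski's inequality, gives

$$\sum_ll^{2b}g_l^2\lesssim\int g^2+\iint\frac{|g(s)-g(t)|^2}{|s-t|^{1+2b}}\,ds\,dt=O(1).$$

By the Cauchy–Schwarz inequality,

$$|I(g)|^2\le\Big(\sum_ll^{2b}g_l^2\Big)\Big(\sum_ll^{-2b}I(e_l)^2\Big).$$

This holds pathwise, so the dependence between $g$ and $W$ is irrelevant. Since $2b>1$, the deterministic case completes the proof. ∎

**Lemma 2.** *For bounded deterministic $\phi$ supported in $[0,1-4h_1]$ and $k\le d$,*

$$\int\phi\,\{T_1\cdots T_kf-f^{(k)}\}=O(r).$$

*Proof.* Lemma 1 with $j=1$ and $\ell=1$ gives this bound for $S_1\cdots S_k$. Also,

$$T_1\cdots T_k-S_1\cdots S_k=\sum_{j=1}^kT_1\cdots T_{j-1}(T_j-S_j)S_{j+1}\cdots S_k.$$

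For $j<k$, apply Lemma 1 with weight $\psi_j(\cdot-t)$ and $\ell=h_j$. By (4.2),

$$D_jS_{j+1}\cdots S_kf=D_jf^{(k-j)}+O\{(h_{j+1}/h_j)^{\beta-\alpha}\}=O(h_j^\alpha).$$

For $j=k$ the same bound is immediate. Now $(T_j-S_j)g=(D_jg)(D_jA)/v_j$ and $D_jA=O(h_j^\beta)$. The $j$th summand applied to $f$ is therefore $O(h_j^{\beta-\alpha}\prod_{i<j}h_i^{-\alpha})=O(r)$. ∎

We now assemble the estimator.

*Step 1: derivatives.* Let $f_a(t,m)=F(t,m)E(m+\varepsilon_1)^a$. By (4.3) and the independence of the errors,

$$E\Psi_{k,a}=v_1\cdots v_k\,E\int\phi\,T_1\cdots T_kf_a.$$

We have $\int|J_k|\lesssim1$ and $\sup|J_k|\lesssim(h_1\cdots h_k)^{-1}$, so $E\Psi_{k,a}^2\lesssim(h_1\cdots h_k)^{-1}$. Average $\Psi_{k,a}$ over the arm, using weights $2\cdot1\{Z=z\}$, and divide by $v_1\cdots v_k$. By Lemma 2, this estimates $E\int\phi f_a^{(k)}$ with mean absolute error at most a multiple of

$$r+n^{-1/2}H^{-2\alpha-1/2}=2r.$$

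*Step 2: coefficients.* There are constants $c_{jk}$ such that every polynomial $F=\sum_{i\le d}G_im^i$ satisfies

$$G_j=\sum_{k=j}^dc_{jk}\,\partial_m^k(m^{k-j}F)\qquad\text{for all }m.$$

Indeed, testing on monomials reduces this to $\sum_kc_{jk}(k+l)!/l!=1\{l=0\}$ for $l=0,\dots,d-j$. The system is solvable because the ratios $(k+l)!/(j+l)!$ are polynomials in $l$ of degrees $0,\dots,d-j$.

Each $m^{k-j}$ is a linear combination of the monic polynomials $E(m+\varepsilon_1)^a$, with coefficients polynomial in $\sigma_m^2$. Hence, given the $v_j$ and $\sigma_m^2$, Step 1 estimates $\int\phi\,EG_{zj}$ with error $\lesssim r$.

*Step 3: nuisance quantities.* Estimate the following on a separate half of the sample.

- The time average of $E(D_jM)^2$ over $[0,1-4h_1]$ is $v_j\{1+O(h_j^{\beta-\alpha})\}$. As in Step 1, a kernel-weighted mean of $M_1M_2$ estimates it with standard deviation $\lesssim(nh_j)^{-1/2}$. The relative error for $v_j$ is $\lesssim r$.
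- The mean of $(M_1-M_2)^2\,1\{|t_1-t_2|\le h_1\}$, divided by $2P(|t_1-t_2|\le h_1)$, estimates $\sigma_m^2$. Its error is $\lesssim h_1^{2\alpha}+(nh_1)^{-1/2}\lesssim r$.
- The functions $w_j(t)=E\{M^t(0)^j\}$ are bounded and $\alpha$-Hölder. Use binned means of the powers of $M_1$ in the control arm, with bin width of order $h_1$, corrected for noise as in Step 2. The expected $L^1$ error is $\lesssim h_1^\alpha+(nh_1)^{-1/2}+r\lesssim r$.

*Step 4: the effects.* By (3.1),

$$\tau_{\rm ANDE}=\sum_{j=0}^d\int w_j\,(EG_{1j}-EG_{0j}).$$

Apply Step 2 with $\phi=\hat w_j1_{[0,1-4h_1]}$. The omitted interval costs $O(h_1)=O(r)$.

Truncate $\hat w_j$, $\hat\sigma_m^2$, $\hat v_j/h_j^{2\alpha}$ and the averages of $\Psi_{k,a}/(h_1\cdots h_k)^{2\alpha}$ to fixed bounded intervals containing their targets. The interval for $\hat v_j/h_j^{2\alpha}$ is bounded away from zero. The estimator is then a Lipschitz function of its scalar ingredients, and its mean absolute error is $\lesssim r$. Finally, the weighted difference of the arm means of $Y_1$ estimates $\tau_{\rm TE}$ at rate $n^{-1/2}$, which gives the same bound for $\tau_{\rm ACME}$. ∎

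### A.4 Proof of the lower bound in Theorem 3

We construct a polynomial with slow coefficients and leading coefficient of order $r$ whose values along the mediator path are almost undetectable. Take $\sigma_m=\sigma_y=1$ and use the scales (4.2).

For a centered Gaussian vector $\zeta$ with independent copy $\zeta'$, the Wick product is $:\!\zeta_1\cdots\zeta_d\!:\ =E'\prod_i(\zeta_i+\mathrm i\zeta_i')$, where $E'$ integrates over the copy. It has mean zero and second moment at most $d!\prod_iE\zeta_i^2$. Its conditional expectation given jointly Gaussian variables is the Wick product of the conditional expectations (Janson, 1997, Chapters 3 and 4).

*Step 1: smoothed mediators.* Let $W$ now be the centered stationary Gaussian process with spectral density $\varsigma(\omega)=(1+\omega^2)^{-\alpha-1/2}$. Its Matérn covariance is $a(u^2)-|u|^{2\alpha}b(u^2)$, with $a,b$ entire and $b(0)>0$. Thus $W-W(0)$ satisfies (4.1), and $W(0)$ can be absorbed into the slow part.

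Let $\chi$ be smooth, even, nonincreasing on $[0,\infty)$, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Obtain $B_j$ from $W$ through the Fourier multiplier

$$\theta_j(\omega)=1-\chi(h_j\omega)-b_j\{\chi(h_j\omega)-\chi(2h_j\omega)\}.$$

Choose $b_j$ so that $\int\theta_j\varsigma=0$. The two integrals being balanced are both of order $h_j^{2\alpha}$, so $b_j$ is bounded.

Put $x_j=W-B_j$ and $c_j(u)=EB_j(t)W(t+u)$. Then, for every integer $q\ge0$,

$$B_j=O(h_j^\alpha),\qquad x_j(s)-x_j(t)=O(h_j^{\alpha-\beta}|s-t|^\beta), \tag{A.2}$$

$$|c_j(u)|\lesssim\min\{|u|^{2\alpha},\ h_j^{2\alpha}(h_j/|u|)^q\}. \tag{A.3}$$

The first bound in (A.2) holds because $\theta_j$ vanishes for $|\omega|\le1/(2h_j)$. The second holds because $1-\theta_j$ vanishes for $|\omega|\ge2/h_j$ and $1-\cos y\lesssim|y|^{2\beta}$. For (A.3), the first bound follows from $c_j(u)=\int(\cos\omega u-1)\theta_j\varsigma$. The second follows from $q$ integrations by parts in $\int\cos(\omega u)\theta_j\varsigma$.

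*Step 2: the polynomial.* For nodes $x=(x_1,\dots,x_d)$, define the Gončarov polynomials

$$\Gamma_0=1,\qquad\Gamma_k(m;x)=\int_{x_k}^m\Gamma_{k-1}(y;x)\,dy.$$

Expanding $\Gamma_k(x_k;x)=0$ around $m$ gives $\Gamma_k=-\sum_{i=1}^k\Gamma_{k-i}(x_k-m)^i/i!$. By induction, $\Gamma_k$ is a fixed linear combination of products

$$\prod_{i=1}^k(m-x_{j_i}),\qquad i\le j_i\le k. \tag{A.4}$$

Differentiating the iterated integral shows that $\partial\Gamma_d/\partial x_k$ is $-\Gamma_{k-1}(x_k;x)$ times a fixed polynomial in $(m,x)$.

With $(W',x')$ an independent copy of $(W,x)$, set

$$P(t,m)=r\,E'\,\Gamma_d\{m+\mathrm iW'(0);\ x(t)+\mathrm ix'(0)\}.$$

This is a real polynomial in $m$ with leading coefficient $r/d!$. All its coefficients are $O(r)$.

To bound their increments, let $y$ be any point on the segment joining $x(t)+\mathrm ix'(0)$ and $x(s)+\mathrm ix'(0)$. Since $x_k-x_j=B_j-B_k$, we have $y_k-y_j=O(h_j^\alpha)$ for $j<k$. By (A.4), $\Gamma_{k-1}(y_k;y)=O(\prod_{i<k}h_i^\alpha)$. Integrating along the segment and using (A.2) and (4.2), each coefficient has increments

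$$O\Big(r\sum_{k=1}^dh_k^{\alpha-\beta}\prod_{i<k}h_i^\alpha\;|s-t|^\beta\Big)=O(|s-t|^\beta).$$

By hypercontractivity, $cP$ has slow coefficients for a small constant $c>0$.

By stationarity and (A.4), $R(t)=P\{t,W(t)\}$ is $r$ times a fixed linear combination of Wick products $:\!\prod_{i=1}^dB_{j_i}(t)\!:$ with $j_i\ge i$. In particular, $ER(t)=0$ and $R=O(rH^\alpha)$.

*Step 3: two hypotheses.* Let

$$M(1)=a+W,\qquad F_1(t,m)=\pm cP(t,m-a),\qquad F_0=0,$$

and let $M(0)$ be an independent copy of $W$. Assumption 2 holds by independence.

Under the two signs, $\tau_{\rm TE}=0$ and $\tau_{\rm ANDE}=-\tau_{\rm ACME}=\pm c\,p(a)$, where $p(a)=EP\{t,M^t(0)-a\}$ does not depend on $t$. The $d$th unit difference of the polynomial $p$ has absolute value $r$. Some $a\in\{0,\dots,d\}$ therefore has $|p(a)|\ge2^{-d}r$. Fix this $a$. Both laws lie in $\mathcal P_d$.

*Step 4: the mediator records barely predict $R$.* Consider a treated unit, and let $\mathcal O$ denote its visit times and mediator records. Given the times, the records have covariance matrix at least the identity. Since $c_j(0)=0$, the variance of $E\{B_j(t_1)\mid\mathcal O\}$ given the times is at most $\sum_{l=2}^Kc_j(t_l-t_1)^2$. The properties of Wick products give

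$$E\big[E\{R(t_1)\mid\mathcal O\}^2\big]\lesssim r^2\max_{j_i\ge i}\ E\prod_{i=1}^d\sum_{l=2}^Kc_{j_i}(t_l-t_1)^2.$$

Expand the product and group the indices $i$ that share a visit $l$. Distinct groups are independent given $t_1$.

Consider a group $S$ with largest element $i^*$. Apply the first bound of (A.3) to every factor except that of $i^*$, and both bounds to that factor, with $q$ large. Since $j_{i^*}\ge i^*$,

$$\int\prod_{i\in S}c_{j_i}(u)^2\,du\lesssim h_{i^*}^{4\alpha|S|+1}\le\prod_{i\in S}h_i^{4\alpha+1}.$$

The last step uses $h_{i^*}^{4\alpha}\le h_i^{8\alpha}\le h_i^{4\alpha+1}$ for $i<i^*$. Multiplying over the groups,

$$E\big[E\{R(t_1)\mid\mathcal O\}^2\big]\lesssim r^2H^{4\alpha+1}=1/n. \tag{A.5}$$

*Step 5: indistinguishability.* Control units, and $\mathcal O$ for treated units, have the same law under both hypotheses. The treated outcome vector is $\pm\mathbf R+\nu$, where $\mathbf R=(cR(t_l))_{l\le K}$.

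Replace $\mathbf R$ by $\bar{\mathbf R}=\mathbf R1\{|\mathbf R|\le1\}$. Because $R=O(rH^\alpha)$ in every moment, both $\Pr(\bar{\mathbf R}\ne\mathbf R)$ and $E|\bar{\mathbf R}-\mathbf R|^2$ are $o(1/n)$. The replacement thus changes the law of the whole sample by $o(1)$ in total variation.

Given $\mathcal O$, the outcome densities relative to the standard Normal law $\mathsf N$ are now

$$p_\pm(y)=E\big(e^{\pm\langle y,\bar{\mathbf R}\rangle-|\bar{\mathbf R}|^2/2}\mid\mathcal O\big).$$

Since $\cosh\ge1$, we have $p_++p_-\ge2e^{-1/2}$. With $\bar{\mathbf R}'$ a conditionally independent copy,

$$\int(p_+-p_-)^2\,d\mathsf N=4E\{\sinh\langle\bar{\mathbf R},\bar{\mathbf R}'\rangle\mid\mathcal O\}.$$

Using $|\sinh x-x|\le|x|^3$ on $[-1,1]$, the squared Hellinger distance for one unit is at most a multiple of

$$E|E(\bar{\mathbf R}\mid\mathcal O)|^2+E|\bar{\mathbf R}|^6\ \lesssim\ c^2/n+c^6r^6H^{6\alpha}+o(1/n),$$

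by (A.5). Since $\alpha\ge1/2$, we have $r^6H^{6\alpha}\le r^2H^{4\alpha+1}=1/n$.

For small $c$ and large $n$, the two sample laws are therefore within $1/2$ in total variation. Their effects differ by at least $2^{1-d}cr$. Le Cam's two-point argument (Tsybakov, 2009, Chapter 2) gives a risk of at least a constant times $r$. ∎

### A.5 Proof of Theorem 4

Take an integer $J\asymp n^{1/(2\alpha+2\beta+1)}$ and put $r=J^{\alpha-\beta}$. Let $\Pi$ be the projection with kernel $\Pi(s,t)=\sum_{J<l\le2J}e_l(s)e_l(t)$, so that $\iint\Pi^2=J$. Summing over units, define

$$\hat\gamma=\frac{\sum\Pi(t_1,t_2)Y_1M_2}{\sum\Pi(t_1,t_2)M_1M_2},$$

truncated to $[-L,L]$.

After division by $n$, both sums have variance $\lesssim J/n$. The denominator has mean $a=E\|\Pi M\|^2\ge J^{-2\alpha}/L$. The numerator has mean $\gamma a+E\langle\Pi U_Z,\Pi M\rangle$, and the second term is at most a multiple of $J^{-\beta}\sqrt a$ in absolute value. By Chebyshev's inequality, the denominator exceeds $a/2$ except with probability $\lesssim r^2$. Hence

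$$E|\hat\gamma-\gamma|\lesssim J^{\alpha-\beta}+J^{2\alpha+1/2}n^{-1/2}\lesssim r.$$

Now $\tau_{\rm ACME}=\gamma\int E\{M^t(1)-M^t(0)\}\,dt$, and the integral is bounded and estimable at rate $n^{-1/2}$. This proves the upper bound.

For the lower bound, take unit error variances and

$$W(t)=\sum_{k\ge1}k^{-\alpha-1/2}(\zeta_k\cos2\pi kt+\zeta_k'\sin2\pi kt),$$

with independent standard Normal coefficients. Obtain $B$ by multiplying frequency $k$ by $0$ for $k\le J$, by $-b$ for $J<k\le2J$, and by $1$ for $k>2J$. Choose the bounded constant $b$ so that $C(u)=EB(t)W(t+u)$ vanishes at $u=0$. Set

$$M(z)=z+W,\qquad\gamma=\pm cr,\qquad U_z=\mp cr(z+W-B).$$

The process $U_z$ has no frequencies above $2J$. For $J'\le4J+1$, its energy beyond index $J'$ is $\lesssim c^2r^2(J')^{-2\alpha}\lesssim c^2(J')^{-2\beta}$. Both laws therefore lie in $\mathcal Q$ for small $c$. They have $\tau_{\rm ACME}=\pm cr$ and $Y=\pm crB$.

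Given $Z$ and the times, the two observed laws are Gaussian with equal means and with covariance matrices at least the identity. These matrices differ only in the entries $\pm crC(t_l-t_{l'})$ with $l\ne l'$. The Kullback–Leibler divergence is at most half the squared Frobenius norm of their difference. Per unit it is thus at most a multiple of

$$c^2r^2\int_0^1C^2\ \lesssim\ c^2r^2J^{-4\alpha-1}\ \asymp\ c^2/n.$$

The two-point argument completes the proof. ∎
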